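\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title[Convexity of the Wasserstein Misfit]{Convexity of the Quadratic Wasserstein Misfit\\ in Translation and Dilation:\\ A Proof by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quadratic Wasserstein metric is used as a misfit function in full-waveform inversion because it responds well to shifted and stretched signals. Engquist and Yang made this precise for a compactly supported probability density and a copy of it that is translated and dilated by positive factors along the coordinate axes. They identified the optimal map and proved that the squared distance is strictly convex in all the parameters jointly. We give a simpler proof, valid for every probability density with finite second moment. After a weighted sum of squares is subtracted from the transport cost, the mixed terms cancel, and what remains has the same mean under every transport plan. This yields optimality, uniqueness, and the value of the distance in one step. Strict convexity then follows pointwise under the integral. No theorem of optimal transport is used, and no moments, dual values, or eigenvalues are computed.
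\end{abstract}

\maketitle

\section{Introduction}

Seismic inversion seeks the wave velocity inside the Earth from signals recorded at the surface. In full-waveform inversion (FWI), a velocity model is adjusted until the simulated signals match the recorded ones. An error in the velocity displaces a signal and changes its width. The least-squares misfit reacts to such errors with spurious local minima, a difficulty known as cycle skipping~\cite{VO}.

Engquist and Froese~\cite{EF} proposed the quadratic Wasserstein metric ($W_2$) as a remedy. Engquist, Froese, and Yang~\cite{EFY} showed that its square is convex in translations and in dilations, taken separately. Strict convexity in both at once, together with a formula for the optimal map, is the convexity theorem of Engquist and Yang~\cite[Theorem~3.1]{EY}; see also~\cite{Yang,ERY}. Their proof checks that the candidate map is cyclically monotone. It then invokes the equivalence between cyclical monotonicity and optimality, as well as McCann's uniqueness theorem~\cite{McCann}. Finally, it finds the eigenvalues of a $2d\times 2d$ Hessian and determines their sign by the Cauchy--Schwarz inequality.

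There are three other known ways to identify the optimal map. The first is to note that the candidate is the gradient of a convex function and to quote the criterion of Knott and Smith~\cite{KS} and Brenier~\cite{Brenier}. Written out, this argument requires a convex potential, its Legendre transform, and the Fenchel--Young inequality with its equality case. The second is the lower bound in terms of means and covariances due to Dowson and Landau~\cite{DL} and Gelbrich~\cite{Gelbrich}, which is applied to translations and dilations in~\cite{HK}. For dilations along the axes, the matrix bound can be replaced by the Cauchy--Schwarz inequality in each coordinate. One must still center both distributions, match the bound with the cost of the candidate, and examine the equality case to obtain uniqueness.

The third way is the closest to ours. For dilations without translation, Hamm, Henscheid, and Kang~\cite[Lemma~3.7]{HHK} write down two Kantorovich potentials and check their admissibility by completing a square. They then evaluate the primal and dual integrals separately and find that they agree. Uniqueness in their paper comes from Brenier's theorem.

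In this paper, we show that there is no need to find a lower bound and match it. Undoing the translation and dilation turns any transport plan into a pair of random vectors with the \emph{same} distribution. In a function without mixed terms, one of these vectors can be replaced by the other without changing the mean. A single such replacement gives the exact amount by which an arbitrary plan is more expensive than the candidate, and this amount is a sum of squares. Strict convexity is then inherited from the function $|\cdot|^2$. The resulting proof of Theorem~\ref{thm:main} needs only a probability density with finite second moment and positive dilation factors.

The contribution is this short argument. The theorem is that of~\cite{EY}, and the classical criteria above also allow its support assumption to be dropped. The ingredients have precedents as well. That terms depending on one variable do not affect the optimal plans is the elementary half of Kantorovich duality~\cite{Villani}. Kuang and Tabak~\cite{KT} precondition transport problems by affine changes of variables that preserve optimality, and Ta\c{s}kesen~\cite[Lemma~2]{Taskesen} pulls transport maps back to a common reference measure.

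\section{Background}

This section describes where the problem comes from and fixes the definitions. The proofs use nothing from optimal transport beyond these definitions.

\subsection{Full-waveform inversion}
FWI minimizes a misfit $J(f(m),g)$ between simulated data $f(m)$ and observed data $g$ over the model $m$. For a one-dimensional wave $u(x,t)=u_0(t-x/v)$, a change in the velocity $v$ translates the signal as a function of $t$ and dilates it as a function of $x$~\cite{EFY}. Translations and dilations of $g$ are therefore the basic test for the choice $J=W_2^2$. As in~\cite[Section~3]{EY}, the signals here are already probability densities, and convexity refers to the translation and dilation parameters.

\subsection{Optimal transport}
Let $f$ and $g$ be probability densities on $\R^d$ with finite second moments. We write $|\cdot|$ for the Euclidean norm and $\E$ for the mean.

\begin{definition}[Transport plans and maps]
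A \emph{plan} between $f$ and $g$ is the joint law of a pair of random vectors $(X,Y)$ with densities $f$ and $g$, respectively. Its \emph{cost} is $\E|X-Y|^2$. A Borel map $T$ is \emph{measure-preserving} if $T(X)$ has density $g$ when $X$ has density $f$. Such a map induces the plan $(X,T(X))$.
\end{definition}

\begin{definition}[The quadratic Wasserstein metric]
The quantity $W_2^2(f,g)$ is the infimum of the cost over all plans between $f$ and $g$. A plan that attains it is \emph{optimal}, and so is a map that induces such a plan.
\end{definition}

In~\cite{EY}, the infimum is taken over maps only. The two infima agree whenever some map induces an optimal plan, so Theorem~\ref{thm:main} holds under either definition.

\section{Convexity in Translation and Dilation}

Let $s\in\R^d$ be a translation, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ be a dilation with all $\lambda_k>0$. The parameter $\Theta=(s,\lambda_1,\dots,\lambda_d)$ ranges over the convex set $D=\R^d\times(0,\infty)^d$. Given a density $g$, define
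\begin{equation}\label{eq:family}
  T_\Theta(x)=\Lambda^{-1}(x-s),\qquad
  f_\Theta(x)=\det(\Lambda^{-1})\,g\bigl(T_\Theta(x)\bigr).
\end{equation}
This is the family considered in~\cite{EY}, where $\Lambda^{-1}$ is called $A$. The following statement contains \cite[Theorem~3.1]{EY}, which assumes in addition that $g$ is compactly supported on a convex domain.

\begin{theorem}[Joint convexity in translation and dilation]\label{thm:main}
Let $g$ be a probability density on $\R^d$ with finite second moment. For every $\Theta\in D$, the map $T_\Theta$ is optimal from $f_\Theta$ to $g$, and it induces the only optimal plan. Moreover,
\begin{equation}\label{eq:value}
  I(\Theta):=W_2^2(f_\Theta,g)=\int_{\R^d}|\Lambda z+s-z|^2\,g(z)\,dz,
\end{equation}
and $I$ is strictly convex on $D$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(X,Y)$ be any plan between $f_\Theta$ and $g$. Put $Z=T_\Theta(X)$, so that $X=\Lambda Z+s$. By~\eqref{eq:family} and a change of variables, $Z$ has density $g$; that is, $T_\Theta$ is measure-preserving. In the polynomial
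\[
  Q(z,y)=|\Lambda z+s-y|^2-\sum_{k=1}^d\lambda_k(z_k-y_k)^2,
\]
the mixed terms $-2\lambda_kz_ky_k$ cancel, so $Q$ is a quadratic in $z$ plus a quadratic in $y$. Since $Y$ and $Z$ have the same density, $\E\,Q(Z,Y)=\E\,Q(Z,Z)$, which reads
\begin{equation}\label{eq:key}
  \E|X-Y|^2=\E|X-Z|^2+\sum_{k=1}^d\lambda_k\,\E(Z_k-Y_k)^2 .
\end{equation}
The first term on the right is the cost of $T_\Theta$, namely the integral in~\eqref{eq:value}. The sum is positive unless $Y=Z=T_\Theta(X)$ almost surely. This proves optimality, uniqueness, and~\eqref{eq:value}.

For fixed $z$, the vector $\Lambda z+s-z$ is affine in $\Theta$. For two distinct parameters, its two values differ at almost every $z$, because distinct affine maps agree at most on a hyperplane. Since $|\cdot|^2$ is strictly convex, the integrand in~\eqref{eq:value} is strictly convex along the segment joining these parameters, for almost every $z$ with $g(z)>0$. Integrating gives the strict convexity of $I$.
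\end{proof}

As an illustration, let $g$ be the density of $\mathcal N(0,1)$. Then $f_\Theta$ is the density of $\mathcal N(s,\lambda^2)$, and~\eqref{eq:value} gives $I(\Theta)=s^2+(\lambda-1)^2$. This is the landscape plotted in~\cite[Section~3]{EY}.

\begin{remark}[Relation to duality]
Written out, the decomposition used in the proof is
\begin{equation}\label{eq:split}
  Q(z,y)=\Bigl[\,|\Lambda z+s|^2-z\cdot\Lambda z\Bigr]
        +\Bigl[\,|y|^2-y\cdot\Lambda y-2s\cdot y\Bigr].
\end{equation}
Both brackets are integrable against $g$ because its second moment is finite. As functions of $x=\Lambda z+s$ and of $y$, they are Kantorovich potentials, and for $s=0$ they are those of~\cite[Lemma~3.7]{HHK}. The proof above does not need their form or their integrals. It needs only the absence of mixed terms.
\end{remark}

\section{General Dilations and Different Waveforms}

The same cancellation applies in two neighboring settings. Neither is needed for Theorem~\ref{thm:main}.

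\subsection{Dilations along arbitrary axes}
The optimality of a symmetric positive definite linear map is classical~\cite{KS}, and convexity in its eigenvalues is shown in~\cite[Theorem~3]{EFY}. The proof above also lets the axes vary.

\begin{corollary}[Convexity in the dilation matrix]
Let $g$ be a probability density on $\R^d$ with finite second moment. All conclusions of Theorem~\ref{thm:main} hold if $D$ is replaced by the convex set of pairs $\Theta=(s,\Lambda)$ with $s\in\R^d$ and $\Lambda$ symmetric positive definite.
\end{corollary}

\begin{proof}
Replace the sum in $Q$ by $(z-y)\cdot\Lambda(z-y)$. By symmetry its mixed part is $-2y\cdot\Lambda z$, so the mixed terms still cancel. By definiteness it is positive unless $y=z$. The rest of the proof is unchanged.
\end{proof}

\subsection{Different waveforms}
In practice, the simulated and observed signals need not have the same shape. For translations, convexity in this situation is proved in~\cite[Theorem~1]{EFY}. A dilation with a single factor can be included, which covers all positive dilations when $d=1$.

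\begin{corollary}[Convexity for two different densities]
Let $h$ and $g$ be probability densities on $\R^d$ with finite second moments, and set $h_{s,\lambda}(x)=\lambda^{-d}h((x-s)/\lambda)$. Then $W_2^2(h_{s,\lambda},g)$ is a strictly convex function of $(s,\lambda)\in\R^d\times(0,\infty)$.
\end{corollary}

\begin{proof}
The plans between $h_{s,\lambda}$ and $g$ are exactly the pairs $(\lambda Z+s,Y)$, where $(Z,Y)$ is a plan between $h$ and $g$. Take the mean of~\eqref{eq:split} with all $\lambda_k=\lambda$, and then the infimum of the cost over plans. This gives
\[
  W_2^2(h_{s,\lambda},g)=\E|\lambda Z+s|^2
  +\Bigl[\lambda W_2^2(h,g)-\lambda\,\E|Z|^2+(1-\lambda)\,\E|Y|^2-2s\cdot\E Y\Bigr].
\]
The bracket is affine in $(s,\lambda)$. The first term is strictly convex by the argument in the last paragraph of the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We have proved the convexity theorem of Engquist and Yang from the definition of $W_2$, for all probability densities with finite second moment and all positive dilation factors. The identity~\eqref{eq:key} does the work of the optimality criterion and the uniqueness theorem, and the strict convexity of $|\cdot|^2$ does the work of the Hessian calculation. The argument uses the fact that the simulated density is an affine image of a fixed one. The normalizations applied to signed seismic data in~\cite[Section~4]{EY} do not preserve this relation in general, and we make no claim about them.

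\end{document}
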